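# Superconvergence of the BiLO Gradient for PDE Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel local operator learning (BiLO), introduced by Zhang, Miles, Xie and Lowengrub, estimates the parameters of a partial differential equation (PDE) by differentiating a network trained on the residual and its parameter derivative. Their main theorem bounds the gradient error by $O(\epsilon)$, assuming that both residuals have norm at most $\epsilon$. We prove that the same gradient has error $O(\epsilon^2)$ along simultaneous gradient descent, provided that the problem is smooth, the network is wide and the upper-level step is small. No adjoint solve or correction is needed. We also prove that the iteration attains the tolerance. If $\tau$ is the ratio of the two learning rates, then the residual is $O(\tau^{1/3})$, the gradient error is $O(\tau^{2/3})$, and the parameters stay within $O(\tau)$ of exact gradient descent on bounded time intervals. All three exponents are optimal under our hypotheses. The analysis allows nonlinear PDEs and assumes neither strong convexity nor a Polyak–Łojasiewicz inequality at the lower level. We verify the hypotheses for finite-width tanh networks trained on finitely many collocation points.

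## 1. Introduction

Calibrating a PDE model against measurements usually requires the gradient of a data misfit with respect to the model parameters. When a neural network replaces the PDE solver, this gradient is inexact. Its error determines how much training is needed between parameter updates.

BiLO [1] passes the parameters to the network as inputs and penalizes both the PDE residual and its derivative in these inputs. Theorem 2 of [1] states that residuals of size $\epsilon$ give a gradient error of size $O(\epsilon)$. That theorem does not say whether the algorithm, which takes one lower-level step per iteration, maintains any tolerance. It also makes no use of how the weights were obtained. In this paper we use the training dynamics to prove the tolerance and to double the order of the error bound.

### 1.1 Related work

**First-order error bounds** are the existing guarantees for BiLO, both in optimization [1] and in sampling [2]. For frozen neural operators, Lundqvist, Hyvönen and Oliveira [3] add an adjoint solve at each iteration and obtain a gradient error bounded by the residual. El Khoury et al. [4] treat bilevel least squares with wide networks, re-estimating the inner solution at each outer step.

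**Second-order error bounds** are classical for functionals of Galerkin solutions and for adjoint-corrected functionals [5, 6]. For hypergradients, they hold when the two levels share one objective [7]. They can also be obtained through Newton-type corrections or suitable reparameterizations [8, 9]. We leave the BiLO gradient unchanged and allow a general upper-level objective.

**Single-loop bilevel methods** are commonly analyzed under lower-level strong convexity, a Polyak–Łojasiewicz (PL) inequality or an error bound [10, 11]. PDE stability does not supply these conditions in weight space, since the network Jacobian can have arbitrarily small singular values. Tracking of convex objectives without strong convexity is studied in [12, 13].

Several of our tools come from earlier work. Theorem 1 applies the duality argument of [5, 6] to the state and sensitivity equations together. The summed residual estimate follows online learning arguments [14, 15], and the telescoping of gradient steps is the idea behind gradient equilibrium [16]. The network analysis uses lazy training [17], ridgelet representations [18] and random features [19].

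### Main Contributions

- We improve the gradient error bound of [1] from $O(\epsilon)$ to $O(\epsilon^2)$ along the training dynamics, when the dual solution is smooth. Without this smoothness, wide networks still give $o(\epsilon)$.
- We prove that one lower-level step per iteration attains and maintains the tolerance.
- We show that the gradient errors accumulate slowly. This yields convergence rates for the simultaneous descent, whose analysis is listed as future work in [1].
- We verify the assumptions for finite networks and finite collocation sets, and give one example that attains all three rates.

Section 2 describes the method and summarizes the theory. Section 3 presents two examples, and Section 4 concludes. The precise theorems and all proofs are in the Appendices.

## 2. Method

### 2.1 BiLO for PDE Inverse Problems

Let $X,Y$ be real Hilbert spaces, and let $\Theta\subset\mathbb R^m$ be compact and convex with nonempty interior. The inverse problem is
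$$\min_{\theta\in\Theta}\ \Phi(\theta):=\mathcal J[u^*(\theta)],\qquad \mathcal F[u^*(\theta),\theta]=0,$$
where $\mathcal F:X\times\Theta\to Y$. Boundary conditions are built into $X$.

For a network $u(\theta,W)\in X$ with weights $W$, put $r(\theta,W)=\mathcal F[u(\theta,W),\theta]$. The residual norm and the local operator loss are defined by
$$e^2=\|r\|^2+w_{\rm rgrad}\sum_{i=1}^m\|\partial_{\theta_i}r\|^2,\qquad \mathcal L_{\rm LO}=\tfrac12e^2,$$
with $w_{\rm rgrad}>0$ fixed. As in the proof of [1, Theorem 2], a tolerance is a bound on the norm $e$. The BiLO gradient and its error are
$$g_{\rm a}=\nabla_\theta\mathcal J[u(\theta,W)],\qquad E=g_{\rm a}-\nabla\Phi(\theta),$$
where $W$ is held fixed in the differentiation.

### 2.2 Pre-training and Fine-tuning

Pre-training updates $W$ at a fixed $\theta_0$, and fine-tuning updates both variables. For a nonlinear PDE, we require the initial residual to be below a constant that is independent of the target accuracy. One convex fit of the output layer to a coarse numerical solution and its sensitivities achieves this (Appendix B). For a linear PDE, this fit is unnecessary.

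### 2.3 Network Architecture

Theorems 1–4 concern general parameterizations. We verify their assumptions for the following network of width $n$ on a bounded domain $\Omega\subset\mathbb R^d$. With $z=(x,\theta,1)$, let
$$
\begin{aligned}
y^{(0)}&=n^{-1/2}\big(\tanh(w_j\cdot z)\big)_{j=1}^n,\\
y^{(l)}&=y^{(l-1)}+n^{-1/2}\tanh\big(V^{(l)}y^{(l-1)}+b^{(l)}\big),\qquad 1\le l\le L,\\
u&=\chi(x)\,a\cdot y^{(L)}.
\end{aligned}\tag{1}
$$
The factor $\chi\in C^\infty(\mathbb R^d)$ enforces the boundary condition. The depth is fixed, and $L=0$ gives a perceptron with one hidden layer. All weights are trained. Initially, $V^{(l)}$ and $b^{(l)}$ vanish and the $w_j$ are independent Student vectors.

### 2.4 Algorithm and Theoretical Analysis

**Algorithm.** We study the simultaneous descent of [1]:
$$W_{k+1}=W_k-\alpha(G_k+\xi_k),\qquad G=\nabla_W\mathcal L_{\rm LO},\tag{2}$$
$$\theta_{k+1}=\theta_k-\alpha_\theta\,g_{{\rm a},k}.\tag{3}$$
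A subscript $k$ denotes evaluation at $(\theta_k,W_k)$. The vector $\xi_k$ is the error caused by collocation. We write $\tau=\alpha_\theta/\alpha$.

**Theoretical Analysis.** For smooth problems and sufficiently wide networks, we establish four results.

- *Error representation* (Theorem 1). Up to second-order terms, $E$ is a bounded linear function of the lower-level gradient $G$.
- *Approximation error* (Theorem 2). If $e_k\le\epsilon$ for $1/(\alpha\epsilon^2)$ consecutive steps, and $\theta$ moves by at most $\alpha\epsilon^3$ per step, then $G$ and $E$ are $O(\epsilon^2)$ at the last step.
- *Attainment of the tolerance* (Theorem 3). The iteration itself provides $e_k=O(\epsilon)$.
- *Parameter trajectory* (Theorem 4). The iterates stay within $O(\tau)$ of exact gradient descent. At fixed learning rates, the mean squared true gradient over $K$ steps is $O(1/K)$. If $\Phi$ is strongly convex, the averaged parameter has error $O(1/K)$.

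The main estimate is the bound on $G$. Residual components that the network learns quickly are damped by (2). Components that it learns slowly may remain of size $\epsilon$, but they contribute only $O(\epsilon^2)$ to $G$.

### 2.5 Difference between the First- and Second-Order Bounds

In the table, the middle column shows what the theorem of [1] yields once it is supplied with our residual estimates.

| Quantity | First-order bound | This paper |
|---|---|---|
| Residual | assumed small | $O(\tau^{1/3})$ |
| Gradient error at each step | $O(\tau^{1/3})$ | $O(\tau^{2/3})$ |
| Distance from exact descent | $O(\tau^{1/2})$ | $O(\tau)$ |

We use stronger hypotheses than [1]: three derivatives of $\mathcal F$ and $\mathcal J$, a network with small curvature in its weights, and an approximable dual solution. The next section gives a class of problems in which all of these hold.

## 3. Examples

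Both examples are analytical, with proofs in Appendix C. We denote by $\vartheta_k$ exact gradient descent on $\Phi$ with step $\alpha_\theta$, started from $\theta_0$ when fine-tuning begins.

### 3.1 Semilinear Elliptic Equation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be smooth and bounded. Take $X=H^2\cap H_0^1$, $Y=L^2$ and
$$\mathcal F[u,\theta]=-\nabla\cdot(A(x,\theta)\nabla u)+f(x,u,\theta),$$
where $A>0$ and $f$ are smooth and $f_u\ge0$. Let $\chi$ be positive in $\Omega$ and vanish on $\partial\Omega$ with nonzero gradient.

The objective is either $\frac12\|u-\hat u\|_{L^2}^2$ with $\hat u\in C^\infty(\overline\Omega)$, or a finite sum $\frac12\sum_i(\int_\Omega k_iu-\hat u_i)^2$ with $k_i\in C^\infty(\overline\Omega)$ and arbitrary noisy values $\hat u_i$. For collocation, partition $\Omega$ into cells of diameter at most $h$ and use one point per cell, weighted by the cell volume.

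**Corollary 1.** *Fix $T>0$, $\zeta\in(0,1)$, $\nu>2$ and $\theta_0\in\Theta$ with $\Phi(\theta_0)<\min_{\partial\Theta}\Phi$. Initialize (1) as in Appendix B and pre-train as in Appendix A.4. There are $c,C>0$ such that, if*
$$\alpha\le c,\qquad \tau\le c,\qquad n\ge C\tau^{-\nu/(\nu-2)},\qquad h\le c\tau,$$
*then with probability at least $1-\zeta$,*
$$e_k\le C\tau^{1/3},\qquad |E_k|\le C\tau^{2/3},\qquad |\theta_k-\vartheta_k|\le C\tau$$
*throughout the first $\lceil T/\alpha_\theta\rceil$ fine-tuning steps. For point measurements, or for $\hat u\in L^2$, the last two quantities are $o(\tau^{1/3})$ and $o(\tau^{1/2})$ in probability as $\tau\to0$, $n\tau^{\nu/(\nu-2)}\to\infty$ and $h/\tau\to0$.*

### 3.2 A Problem That Attains the Rates

**Proposition 1.** *There are a fixed linear PDE, a fixed least-squares objective and a fixed model with four weights to which Theorems 3 and 4 apply with their second-order rates, and for which*
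$$e_k\ge c\tau^{1/3},\qquad |E_k|\ge c\tau^{2/3},\qquad |\theta_k-\vartheta_k|\ge c\tau$$
*at some fine-tuning step, for every sufficiently small $\tau$. After changing only the objective, so that the dual solution is no longer approximable, one has $|E_k|\ge c\tau^{1/3}$.*

Thus the exponents cannot be improved under the general hypotheses, and a condition on the dual solution is necessary. The proposition does not assert lower bounds for the particular network (1).

## 4. Conclusion

For smooth problems and wide networks, the BiLO gradient is second-order accurate in the lower-level tolerance. One lower-level step per iteration maintains this tolerance and keeps the parameters within $O(\tau)$ of exact descent. Our results concern finitely many PDE parameters, plain gradient descent at the lower level, and a number of steps that grows with the width. Adam at the lower level, feature learning, and the auxiliary-variable method of [1] for unknown functions are not covered.

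## References

1. R. Z. Zhang, C. E. Miles, X. Xie, J. S. Lowengrub, BiLO: Bilevel local operator learning for PDE inverse problems, arXiv:2404.17789.
2. R. Z. Zhang, C. E. Miles, X. Xie, J. S. Lowengrub, Bayesian BiLO: Bilevel local operator learning for efficient uncertainty quantification of Bayesian PDE inverse problems with low-rank adaptation, arXiv:2507.17019.
3. O. Lundqvist, N. Hyvönen, F. Oliveira, Physics-informed neural operators as surrogates for optimal control: Residual-based error bounds and adjoint-corrected gradients, arXiv:2612.26388.
4. F. El Khoury, E. Pauwels, S. Vaiter, M. Arbel, On generalization in bilevel least squares with overparameterized neural networks, arXiv:2611.10803.
5. N. A. Pierce, M. B. Giles, Adjoint recovery of superconvergent functionals from PDE approximations, SIAM Review 42 (2000).
6. R. Becker, R. Rannacher, An optimal control approach to a posteriori error estimation in finite element methods, Acta Numerica 10 (2001).
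7. P. Ablin, G. Peyré, T. Moreau, Super-efficiency of automatic differentiation for functions defined as a minimum, arXiv:2002.03722.
8. Z. Ye, G. Peyré, D. Cremers, P. Ablin, Enhancing hypergradients estimation: A study of preconditioning and reparameterization, arXiv:2402.16748.
9. Y. Dong, J. Yang, W. Yao, J. Zhang, Efficient curvature-aware hypergradient approximation for bilevel optimization, arXiv:2505.02101.
10. Y. Zhou et al., Sharper analysis of single-loop methods for bilevel optimization, arXiv:2607.10263.
11. P. Qiu, P. Khanduri, J. Liu, Lower-level agnostic bilevel optimization, arXiv:2611.10223.
12. L. Madden, S. Becker, E. Dall'Anese, Bounds for the tracking error of first-order online optimization methods, arXiv:2003.02400.
13. T. Kamijima, N. Marumo, A. Takeda, Accelerated proximal gradient method for non-strongly convex time-varying optimization, arXiv:2610.11425.
14. N. Cesa-Bianchi, P. M. Long, M. K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, IEEE Trans. Neural Networks 7 (1996).
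15. T. Yang, L. Zhang, R. Jin, J. Yi, Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient, arXiv:1605.04638.
16. A. N. Angelopoulos, M. I. Jordan, R. J. Tibshirani, Gradient equilibrium in online learning: Theory and applications, arXiv:2501.08330.
17. L. Chizat, E. Oyallon, F. Bach, On lazy training in differentiable programming, NeurIPS (2019).
18. S. Sonoda, N. Murata, Neural network with unbounded activation functions is universal approximator, Appl. Comput. Harmon. Anal. 43 (2017).
19. A. Rahimi, B. Recht, Uniform approximation of functions with random bases, Allerton Conference (2008).

## Appendix A. Theoretical Analysis

We first describe the error at a single pair $(\theta,W)$. We then treat a window of iterations, and finally the whole run.

### A.1 Error Representation

**Setup.** We make two assumptions on the inverse problem.

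**(A1)** $\mathcal F$ and $\mathcal J$ are $C^3$, with $\mathcal F$ defined for $\theta$ in a neighborhood of $\Theta$. They and their derivatives up to order three are bounded on bounded sets.

**(A2)** For each $\theta\in\Theta$ there is a solution $u^*(\theta)$, and $L_\theta=\mathcal F_u[u^*(\theta),\theta]$ is invertible. Both $u^*(\theta)$ and $L_\theta^{-1}$ are uniformly bounded. On each bounded subset of $X$, we have $\|u-u^*(\theta)\|\le C\|\mathcal F[u,\theta]\|$ uniformly in $\theta$.

Stability makes $u^*$ Lipschitz, and the implicit function theorem then makes $u^*$ and $\Phi$ of class $C^3$.

For $U=(u,v_1,\dots,v_m)\in X^{1+m}$, define
$$\mathbf F(U,\theta)=\big(\mathcal F[u,\theta],\ (\mathcal F_u[u,\theta]v_i+\mathcal F_{\theta_i}[u,\theta])_{i=1}^m\big),\qquad \Gamma(U)=(\mathcal J'[u]v_i)_{i=1}^m.$$
Both maps are $C^2$. Give $Y^{1+m}$ the squared norm $\|y_0\|^2+w_{\rm rgrad}\sum_i\|y_i\|^2$. Write
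$$U^*=(u^*,\nabla_\theta u^*),\qquad U(\theta,W)=(u,\nabla_\theta u),\qquad S=\partial_WU,\qquad R=\mathbf F(U,\theta).$$
With $\top$ denoting the Hilbert adjoint,
$$\mathbf F(U^*,\theta)=0,\qquad e=\|R\|,\qquad G=S^\top\mathbf F_U(U,\theta)^\top R,\qquad E=\Gamma(U)-\Gamma(U^*).$$

The operator $\mathbf L=\mathbf F_U(U^*,\theta)$ is block triangular with diagonal $L_\theta$, so its inverse is uniformly bounded. We define the **dual solution** by
$$\Psi(\theta)=(\mathbf L^\top\mathbf L)^{-1}\Gamma'(U^*)^\top:\ \mathbb R^m\to X^{1+m}.$$
It is continuous in $\theta$. It appears only in the analysis and is never computed.

**Theorem 1 (Error representation).** *Assume (A1), (A2) and $\|U(\theta,W)\|\le M$. For every linear map $Z$ from $\mathbb R^m$ to the weight space,*
$$|E-Z^\top G|\le Ce\,\big(e+\|SZ-\Psi(\theta)\|\big),$$
*where $C$ depends only on $M$, $w_{\rm rgrad}$ and the inverse problem.*

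*Proof.* We begin with the stability argument of [1]. By (A2), $\|u-u^*\|\le Ce$. Subtracting the exact sensitivity equation from the $i$-th component of $R$ gives
$$L_\theta(v_i-v_i^*)=R_i-(\mathcal F_u[u,\theta]-L_\theta)v_i-(\mathcal F_{\theta_i}[u,\theta]-\mathcal F_{\theta_i}[u^*,\theta]).$$
The right side is $O(e)$, so
$$\|U-U^*\|\le Ce.\tag{4}$$
Taylor's formula now yields
$$R=\mathbf L(U-U^*)+O(e^2),\qquad E=\Gamma'(U^*)(U-U^*)+O(e^2).$$
Since $\Gamma'(U^*)=(\mathbf L\Psi)^\top\mathbf L$, we obtain $E=(\mathbf L\Psi)^\top R+O(e^2)$. On the other hand, $Z^\top G=(\mathbf F_U(U,\theta)SZ)^\top R$, and (4) gives
$$\|\mathbf F_U(U,\theta)SZ-\mathbf L\Psi\|\le C\|SZ-\Psi\|+Ce.$$
Subtracting the two expressions proves the claim. ∎

The choice $Z=0$ recovers the bound $|E|\le Ce$ of [1].

### A.2 Approximation Error

**Setup.** Fix $B\ge1$ and let $\mathcal B=\{W:\|W-W_0\|\le5B\}$, in the Euclidean norm.

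**(A3)** On $\Theta\times\mathcal B$, the norms of $U$, $\partial_\theta U$, $S$ and $\partial_\theta S$ are at most $M$, and $\|\partial_WS\|\le\eta\le1$.

From now on, constants depend only on the inverse problem, $w_{\rm rgrad}$, $M$ and $B$, unless stated otherwise. They are independent of the number of weights, of $\eta$, of the learning rates and of the number of steps.

For a Lipschitz family $Z(\theta)$ of linear maps as in Theorem 1, let
$$\delta(Z)=\sup_\theta\|S(\theta,W_0)Z(\theta)-\Psi(\theta)\|,\qquad \|Z\|_{\rm Lip}=\sup_\theta\|Z(\theta)\|+\operatorname{Lip}(Z).$$
We measure how well the network can approximate the dual solution by
$$\kappa(s)=\inf_Z\big\{\delta(Z)+s\|Z\|_{\rm Lip}\big\},\qquad \omega(s)=s\big(s+\kappa(s)\big).$$
Always $\kappa(s)\le\sup\|\Psi\|$, and $\kappa(ts)\le t\kappa(s)$ for $t\ge1$. We speak of the **smooth case** when $\kappa(s)=O(s)$ for $s\ge\eta$, so that $\omega(s)=O(s^2)$ in this range. Appendix B verifies this property for wide networks.

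Since $\|S(\theta,W)-S(\theta,W_0)\|\le5B\eta$ on $\mathcal B$, Theorem 1 implies
$$|E-Z(\theta)^\top G|\le Ce\,\big(e+\delta(Z)+\eta\|Z\|_{\rm Lip}\big).\tag{5}$$

**Theorem 2 (Second-order gradient error bound).** *Assume (A1)–(A3). There are $\alpha_0,\epsilon_0\in(0,1]$ and $C$ with the following property. Let $0<\alpha\le\alpha_0$, $0<\epsilon\le\epsilon_0$, $\max\{\epsilon,\eta\}\le\lambda\le1$ and $N\ge1/(\alpha\lambda^2)$. Suppose that $(\theta_j,W_j)\in\Theta\times\mathcal B$ and $e_j\le\epsilon$ for $k-N\le j\le k$. Suppose also that the $N$ updates in this window satisfy (2) and*
$$|\theta_{j+1}-\theta_j|\le\alpha\epsilon\lambda^2,\qquad\|\xi_j\|\le\epsilon\lambda^2.$$
*Then*
$$\|G_k\|\le C\epsilon\lambda,\qquad |E_k|\le C\epsilon\,\big(\epsilon+\kappa(\lambda)\big).$$
*In the smooth case with $\lambda=\epsilon$, the gradient error is $O(\epsilon^2)$.*

We will use the following elementary lemma twice.

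**Lemma 1.** *Let $x_j\ge0$ satisfy $x_{j+1}\le x_j-h(cx_j^2-C)$, where $0<h\le1$ and $c,C>0$. Put $\bar x=\sqrt{2C/c}+C$. Then, for $j\ge1$,*
$$x_j\le\max\{x_0,\bar x\},\qquad x_j\le\max\{\bar x,\ 2/(chj)\}.$$

*Proof.* If $x_j\le\sqrt{2C/c}$, then $x_{j+1}\le\bar x$. Otherwise $x_{j+1}\le x_j-chx_j^2/2$. Hence $x_{j+1}\le\max\{x_j,\bar x\}$, which gives the first bound. If $x_j>\bar x$, all earlier terms also exceed $\bar x$. Then $1/x_{i+1}-1/x_i\ge ch/2$ for $i<j$, and summing gives the second bound. ∎

*Proof of Theorem 2.* Let $\varphi(U,\theta)=\frac12\|\mathbf F(U,\theta)\|^2$ and $q_j=\nabla_U\varphi(U_j,\theta_j)$. Then $G_j=S_j^\top q_j$ and $\|q_j\|\le C\epsilon$. Write
$$\gamma_j=\|G_j\|\le C\epsilon,\qquad \beta_j=\|S_jG_j\|.$$

We have $\|W_{j+1}-W_j\|\le\alpha(\gamma_j+\epsilon\lambda^2)\le C\alpha\epsilon$. The Taylor remainder of $U$ in the weights is therefore $O(\eta\alpha^2\epsilon^2)$. Since $\eta\le\lambda$ and $\eta\epsilon\le\lambda^2$, (A3) gives
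$$U_{j+1}-U_j=-\alpha S_jG_j+O(\alpha\epsilon\lambda^2),\qquad \|S_{j+1}-S_j\|\le C\alpha(\epsilon\lambda^2+\lambda\gamma_j).\tag{6}$$

The Hessian of $\varphi$ in $U$ equals $\mathbf L^\top\mathbf L+O(\|U-U^*\|)$. By (4) and (6), the segment from $U_j$ to $U_{j+1}$ lies within $C\epsilon$ of $U^*(\theta_j)$. Let $Q_j$ be the average Hessian of $\varphi(\cdot,\theta_j)$ on this segment. For small $\epsilon_0$,
$$cI\preceq Q_j\preceq CI,\qquad q_{j+1}-q_j=Q_j(U_{j+1}-U_j)+O(\alpha\epsilon\lambda^2).$$
Substitute this and (6) into the identity
$$G_{j+1}=G_j+S_j^\top(q_{j+1}-q_j)+(S_{j+1}-S_j)^\top q_{j+1}.$$
Using $\epsilon\le\lambda$, we obtain
$$G_{j+1}=G_j-\alpha S_j^\top(Q_jS_jG_j+y_j)+\alpha z_j,$$
where $\|y_j\|\le C\epsilon\lambda^2$ and $\|z_j\|\le C\lambda^2(\epsilon\lambda+\gamma_j)$. Taking squared norms gives
$$\gamma_{j+1}^2\le\gamma_j^2-2c\alpha\beta_j^2+C\alpha\epsilon\lambda^2\beta_j+C\alpha\lambda^2\gamma_j(\epsilon\lambda+\gamma_j)+C\alpha^2\big(\beta_j^2+\epsilon^2\lambda^4+\lambda^4\gamma_j^2\big).$$
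By Young's inequality, for small $\alpha_0$,
$$\gamma_{j+1}^2\le\gamma_j^2-c\alpha\beta_j^2+C\alpha(\epsilon^2\lambda^4+\lambda^2\gamma_j^2).\tag{7}$$

No lower bound on the singular values of $S_j$ is available. In its place we use the tolerance:
$$\gamma_j^2=\langle q_j,S_jG_j\rangle\le C\epsilon\beta_j.$$
With $x_j=\gamma_j^2/(\epsilon\lambda)^2$, inequality (7) becomes
$$x_{j+1}\le x_j-\alpha\lambda^2(cx_j^2-Cx_j-C)\le x_j-\alpha\lambda^2(c'x_j^2-C').$$
Since $\alpha\lambda^2N\ge1$, Lemma 1 gives $x_k\le C$, that is, $\|G_k\|\le C\epsilon\lambda$. Finally, (5) yields
$$|E_k|\le C\epsilon\big(\epsilon+\delta(Z)+\lambda\|Z\|_{\rm Lip}\big),$$
and we take the infimum over $Z$. ∎

### A.3 Attainment of the Tolerance

**Setup.** We use an approximate version of the ideal weights of [1].

**(A4)** For each $\theta\in\Theta$ there is $W^*(\theta)$ with $\|W^*(\theta)-W_0\|\le B$ and $\|U(\theta,W^*(\theta))-U^*(\theta)\|\le\eta$.

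Consider any sequence $\theta_0,\dots,\theta_K\in\Theta$, which may depend on the weights. Put
$$\Lambda=\sum_{k<K}|\theta_{k+1}-\theta_k|,\qquad b_k=\|W^*(\theta_{k+1})-W^*(\theta_k)\|.$$
Because $\theta$ is a network input, $W^*$ can be independent of $\theta$, in which case $b_k=0$. This is what happens in Appendix B.

**Theorem 3 (Error bounds without a tolerance assumption).** *Assume (A1)–(A4). There are positive constants $\alpha_0,\epsilon_1,\rho,c_0,C$ with the following property. Let $0<\alpha\le\alpha_0$, $0<\epsilon\le\epsilon_1$, $N=\lceil1/(\alpha\epsilon^2)\rceil$, $K\ge2N$ and $s=(\alpha K)^{-1/2}$. Suppose that the weights follow (2), that*
$$e_0\le\rho,\qquad \eta^2\le c_0s^2,\qquad |\theta_{k+1}-\theta_k|\le\alpha\epsilon^3,\qquad \sum_{k<K}b_k\le B,$$
*and that $\|\xi_k\|\le\min\{\epsilon^3,c_0s^2\}$ whenever $W_k\in\mathcal B$. Then $W_0,\dots,W_K\in\mathcal B$, and:*

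*(i) $e_k\le C\epsilon$ for $N\le k\le K$, and $K^{-1}\sum_{k<K}e_k^2\le Cs^2$;*

*(ii) $|E_k|\le C\omega(\epsilon)$ for $2N\le k\le K$;*

*(iii) $K^{-1}\big|\sum_{k=i}^{j-1}E_k\big|\le C(1+\Lambda)\,\omega(s)$ for $0\le i<j\le K$.*

*If $\mathcal F$ is affine in $u$, no condition on $e_0$ is needed.*

*Proof.* We take $c_0\le1$, so that $\eta\le s\le\epsilon$.

*Step 1: a descent inequality.* On $\Theta\times\mathcal B$, (A3) and (A4) give
$$S(W-W^*(\theta))=U-U^*+O(\eta).$$
Taylor's formula and (4) give $\mathbf F_U(U,\theta)(U-U^*)=R+O(e^2)$. Hence, for a sufficiently small constant $\rho$,
$$\langle G,W-W^*(\theta)\rangle\ge e^2-Ce^3-C\eta e\ge\tfrac12e^2-C\eta^2\qquad\text{if }e\le\rho.\tag{8}$$
If $\mathcal F$ is affine in $u$, the cubic term is absent. We then take $\rho$ to be an upper bound for $e$ on $\Theta\times\mathcal B$.

*Step 2: induction.* Let $d_k=\|W_k-W^*(\theta_k)\|$. We claim that
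$$e_k\le\rho,\qquad d_k\le\sqrt{B^2+k/K}+\sum_{j<k}b_j\le3B.\tag{9}$$
This holds for $k=0$. Suppose that it holds up to some $k<K$. Then $\|W_k-W_0\|\le4B$. For small $\alpha_0$ the next step has length at most one, so $W_{k+1}\in\mathcal B$.

Put $\tilde d_k=\|W_{k+1}-W^*(\theta_k)\|$. By (8) and $\|G_k\|\le Ce_k$,
$$\tilde d_k^2\le d_k^2-\alpha e_k^2+C\alpha^2e_k^2+C\alpha(\eta^2+\|\xi_k\|)\le d_k^2-\tfrac\alpha2e_k^2+\tfrac1K,\tag{10}$$
provided $\alpha_0$ and $c_0$ are small. Now use $d_{k+1}\le\tilde d_k+b_k$ and the inequality $\sqrt{(x+y)^2+t}\le\sqrt{x^2+t}+y$ for $x,y,t\ge0$. This proves the bound on $d_{k+1}$.

Next put $\tilde e_k=e(\theta_k,W_{k+1})$. Since $G$ is Lipschitz in $W$ on $\mathcal B$, for small $\alpha_0$ we have
$$\tilde e_k^2\le e_k^2-\alpha\|G_k\|^2+\alpha\|\xi_k\|^2.$$
By (8) and (9), $e_k^2/2\le3B\|G_k\|+C\eta^2$, and so $\|G_k\|^2\ge ce_k^4-C\epsilon^4$. Moreover, $e_{k+1}\le\tilde e_k+C\alpha\epsilon^3$ and $\tilde e_k\le e_k+\epsilon^3$. Therefore
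$$e_{k+1}^2\le e_k^2-c\alpha e_k^4+C\alpha(\epsilon^4+\epsilon^3e_k)\le e_k^2-\alpha(c'e_k^4-C'\epsilon^4).\tag{11}$$
The same inequality holds at all earlier steps. Apply Lemma 1 with $x_j=e_j^2/\epsilon^2$ and $h=\alpha\epsilon^2$. It gives $e_{k+1}^2\le\max\{e_0^2,\bar x\epsilon^2\}\le\rho^2$ for small $\epsilon_1$, which closes the induction.

*Step 3: proof of (i) and (ii).* The second bound of Lemma 1, applied to (11), gives $e_k\le C_1\epsilon$ for $k\ge N$, with a constant $C_1\ge1$. Since $\tilde d_k\le3B$ and $b_k\le B$, we have $d_{k+1}^2\le\tilde d_k^2+7Bb_k$. Summing (10) gives
$$\frac\alpha2\sum_{k<K}e_k^2\le B^2+1+7B^2.$$
This proves (i). For (ii), decrease $\epsilon_1$ so that $C_1\epsilon_1\le\epsilon_0$. Apply Theorem 2 on the window $[k-N,k]$, with both the tolerance and $\lambda$ equal to $C_1\epsilon$, and use $\kappa(C_1\epsilon)\le C_1\kappa(\epsilon)$.

*Step 4: proof of (iii).* Write $Z_k=Z(\theta_k)$ and $\widetilde W_k=W_k-W_0$. By (2), $G_k=\alpha^{-1}(\widetilde W_k-\widetilde W_{k+1})-\xi_k$. Summation by parts gives
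$$\sum_{k=i}^{j-1}Z_k^\top(\widetilde W_k-\widetilde W_{k+1})=Z_i^\top\widetilde W_i-Z_{j-1}^\top\widetilde W_j+\sum_{k=i+1}^{j-1}(Z_k-Z_{k-1})^\top\widetilde W_k.$$
As $\|\widetilde W_k\|\le5B$ and $\|\xi_k\|\le s^2$, it follows that
$$\frac1K\Big|\sum_{k=i}^{j-1}Z_k^\top G_k\Big|\le Cs^2(1+\Lambda)\|Z\|_{\rm Lip}.$$
By (5), (i) and the Cauchy–Schwarz inequality,
$$\frac1K\sum_{k<K}|E_k-Z_k^\top G_k|\le Cs\big(s+\delta(Z)+s\|Z\|_{\rm Lip}\big).$$
Add the last two estimates and take the infimum over $Z$. ∎

### A.4 Parameter Trajectory

**Setup.** Let $\bar g>0$ be a constant bounding $|g_{\rm a}|$ on $\Theta\times\mathcal B$ and $|\nabla\Phi|$ on $\Theta$. Set $\epsilon=(\bar g\tau)^{1/3}$ and pre-train for $k_0=2N$ steps. For $k\ge k_0$, use (3) followed by projection onto $\Theta$. The condition $|\theta_{k+1}-\theta_k|\le\alpha\epsilon^3$ then holds whenever $W_k\in\mathcal B$, which is all that the induction in Theorem 3 needs.

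Take $K\ge2k_0$ and put $T=\alpha_\theta(K-k_0)$. Sums without limits run over $k_0\le k<K$.

**Theorem 4 (Convergence of simultaneous descent).** *Assume the remaining hypotheses of Theorem 3, and suppose that $\Phi(\theta_0)<\min_{\partial\Theta}\Phi$. For $\tau$ below a constant that may also depend on this gap, the projection is never active, and:*

*(i) $(K-k_0)^{-1}\sum|\nabla\Phi(\theta_k)|^2\le C/T$.*

*(ii) $\max_{k_0\le k\le K}|\theta_k-\vartheta_k|\le Ce^{CT}\,T\,\omega(s)$. In the smooth case this is $O(e^{CT}\tau)$.*

*(iii) If $\Phi$ is strongly convex on $\Theta$ with minimizer $\theta^\dagger$, then $\bar\theta=(K-k_0)^{-1}\sum\theta_k$ satisfies $|\bar\theta-\theta^\dagger|\le C\omega(s)/\tau$. In the smooth case this is $O(1/(\alpha_\theta K))$.*

*Proof.* Choose a level strictly between $\Phi(\theta_0)$ and $\min_{\partial\Theta}\Phi$. Its sublevel set $\Theta'$ has positive distance from $\partial\Theta$. For small $\tau$, a step from $\Theta'$ needs no projection, and the Lipschitz continuity of $\nabla\Phi$ gives
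$$\Phi(\theta_{k+1})\le\Phi(\theta_k)-\tfrac{\alpha_\theta}2|\nabla\Phi(\theta_k)|^2+\tfrac{\alpha_\theta}2|E_k|^2.$$
Theorem 1 with $Z=0$ and Theorem 3(i) give $\alpha_\theta\sum|E_k|^2\le C\tau$. By induction, the iterates remain in $\Theta'$. Summing the displayed inequality proves (i). The same argument with $E_k=0$ keeps $\vartheta_k$ in $\Theta'$.

For (ii), subtracting the two recursions gives
$$|\theta_j-\vartheta_j|\le C\alpha_\theta\sum_{k=k_0}^{j-1}|\theta_k-\vartheta_k|+\alpha_\theta\Big|\sum_{k=k_0}^{j-1}E_k\Big|.$$
Since $\Lambda\le\bar gT$ and $\alpha_\theta K\le2T$, Theorem 3(iii) bounds the last term by $CT(1+T)\omega(s)$. The discrete Gronwall inequality proves the bound. The statement for the smooth case follows from $Ts^2\le\tau$.

For (iii), note that $\theta^\dagger$ is an interior point. Strong convexity and (i) imply
$$K^{-1}\sum|\theta_k-\theta^\dagger|^2\le Cs^2/\tau.\tag{12}$$
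Apply Theorem 1 with the constant map $Z^\dagger=Z(\theta^\dagger)$, for which
$$\|S_kZ^\dagger-\Psi(\theta_k)\|\le\delta(Z)+C\|Z\|_{\rm Lip}\big(\eta+|\theta_k-\theta^\dagger|\big).$$
The sum of the $G_k$ telescopes, so $K^{-1}\|\sum G_k\|\le Cs^2$. Using Theorem 3(i), (12) and Cauchy–Schwarz, and then optimizing over $Z$, we get
$$K^{-1}\Big|\sum E_k\Big|\le C\tau^{-1/2}\omega(s).$$
Also, $K^{-1}|\sum g_{{\rm a},k}|=|\theta_K-\theta_0|/(\alpha_\theta K)\le Cs^2/\tau$. Finally, average the expansion
$$g_{{\rm a},k}-E_k=\nabla^2\Phi(\theta^\dagger)(\theta_k-\theta^\dagger)+O(|\theta_k-\theta^\dagger|^2).$$
The claim follows from (12) and the invertibility of the Hessian. ∎

## Appendix B. Wide Networks

**Setup.** Let $X$ be a closed subspace of $H^\ell(\Omega)$, for an integer $\ell$, that contains $X_\infty=\{(\chi f)|_\Omega:f\in C_c^\infty(\mathbb R^d)\}$. Call a function on $\Omega\times\Theta$ **regular** if it equals $\chi f$ for some $f\in C_c^\infty(\mathbb R^{d+m})$.

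Fix $\nu>2$, put $D=d+m+1$, and draw the initial $w_j\in\mathbb R^D$ independently with density
$$\pi(w)\propto(1+|w|^2)^{-(D+\nu(\ell+2)+1)/2}.$$
The initial weights $W_0$ consist of these vectors, zero $V^{(l)}$ and $b^{(l)}$, and an output vector $a_0$.

**Theorem 5 (Verification of the network assumptions).** *Assume (A1) and (A2), suppose that $u^*$ is regular, and fix $\zeta\in(0,1)$. There are $B,M,C$, independent of $n$, such that for large $n$ each of the following statements holds with probability at least $1-\zeta$, simultaneously for all $\|a_0\|\le B/2$.*

*(i) The network (1) satisfies (A3) and (A4), with $\eta=Cn^{-1/2+1/\nu}\ge n^{-1/2}$ and with $W^*$ independent of $\theta$.*

*(ii) If the components of $\Psi$ are regular, then $\kappa(s)\le C(s+n^{-1/2})$ for all $s>0$. This is the smooth case.*

*(iii) If $X_\infty$ is dense in $X$ and $\sigma>0$ is fixed, then $\kappa(s)\le\sigma+C_\sigma(s+n^{-1/2})$ for all $s>0$, with $C_\sigma$ independent of $n$.*

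*Proof. Step 1: integral representation.* Let $f\in C_c^\infty(\mathbb R^{D-1})$ be real, and use the convention $\hat f(v)=\int f(y)e^{-iv\cdot y}dy$. The Fourier transform $H$ of $\operatorname{sech}^2$ is positive. We can therefore choose $\phi\in C_c^\infty((1,2))$ with
$$(2\pi)^{D-1}\int\phi(t)H(t)t^{1-D}dt=1.$$
Set $A_1(v,b)=\int\phi(t)\hat f(tv)e^{-itb}dt$. This is a Schwartz function, being a partial Fourier transform of one. Integrating first in $b$ and then using Fourier inversion in $v$, we find
$$\iint A_1(v,b)\operatorname{sech}^2(v\cdot y+b)\,db\,dv=\iint\phi(t)H(t)\hat f(tv)e^{itv\cdot y}\,dv\,dt=f(y).$$
After an integration by parts in $b$, the Schwartz function $A_f=-\operatorname{Re}\partial_bA_1$ satisfies
$$f(y)=\int_{\mathbb R^D}A_f(w)\tanh(w\cdot(y,1))\,dw.$$

*Step 2: sampling.* Define $a[f]_j=n^{-1/2}A_f(w_j)/\pi(w_j)$ using the initial $w_j$. The ratio $A_f/\pi$ decays faster than every power. In particular, $\|a[f]\|\le\sup|A_f/\pi|$.

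On a ball containing $\overline\Omega\times\Theta$, choose a Hilbert Sobolev space that embeds in $C^{\ell+1}$. In this space, $a[f]\cdot y^{(0)}$ is the average of $n$ independent bounded random elements with mean $f$. Its mean squared error is $O(1/n)$. By Chebyshev's inequality, with any prescribed probability less than one,
$$\|a[f]\cdot y^{(0)}-f\|_{C^{\ell+1}}\le C_fn^{-1/2}.\tag{13}$$
A union bound gives this for any fixed finite family of functions.

Apply the construction to $u^*=\chi f_*$ and take $B=2\max\{1,\sup|A_{f_*}/\pi|\}$. Let $W^*$ be $W_0$ with $a_0$ replaced by $a[f_*]$. At these weights $y^{(L)}=y^{(0)}$, so (13) proves (A4).

*Step 3: derivative bounds.* Put $h_j=(1+|w_j|)^{\ell+2}$ at initialization. Since $\mathbb Eh_j^\nu<\infty$, Markov's inequality gives $n^{-1}\sum h_j^\nu\le C$ with probability at least $1-\zeta/2$. On this event,
$$n^{-1}\sum h_j^2\le C,\qquad \max_jh_j\le Cn^{1/\nu}.$$

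Let $\partial$ be any derivative in $(x,\theta)$ of order between $0$ and $\ell+2$. On $\mathcal B$, the function $\partial\tanh(w_j\cdot z)$ and its first two derivatives in $w_j$ are bounded by $Ch_j$. Thus $\|\partial y^{(0)}\|\le C$. Each component depends only on its own $w_j$, so the first two $W$-derivatives of $\partial y^{(0)}$ have operator norm at most $Cn^{-1/2+1/\nu}$.

Componentwise $\tanh$ vanishes at zero. Its derivatives of each positive order, viewed as multilinear maps on Euclidean $\mathbb R^n$, are bounded independently of $n$. Also, $\|V^{(l)}\|,\|b^{(l)}\|\le5B$ on $\mathcal B$. The chain rule and induction on $l$ show that $\partial(y^{(l)}-y^{(0)})$ and its first two $W$-derivatives are $O(n^{-1/2})$. Hence $y^{(L)}$ satisfies the same bounds as $y^{(0)}$.

The output is linear in the bounded vector $a$. Every term in its second $W$-derivative therefore contains a $W$-derivative of $y^{(L)}$. This proves (A3) and completes (i).

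*Step 4: the dual solution.* Write one column of $\Psi$ as $\chi\,(f_0,f_1,\dots,f_m)$, with $f_j\in C_c^\infty$. Put
$$\tilde f_j=f_j-\partial_{\theta_j}f_0\quad(1\le j\le m),\qquad \tilde f_0=f_0+\sum_{j=1}^m\theta_j\tilde f_j.$$
Direct differentiation gives
$$(f_0,f_1,\dots,f_m)=(\tilde f_0,\nabla_\theta\tilde f_0)-\sum_{j=1}^m\theta_j(\tilde f_j,\nabla_\theta\tilde f_j).$$
Let the corresponding column of $Z(\theta)$ equal $a[\tilde f_0]-\sum_j\theta_ja[\tilde f_j]$ in the output coordinates, and zero in the others. Then $\|Z\|_{\rm Lip}\le C$, and (13) gives $\delta(Z)\le Cn^{-1/2}$. This proves (ii).

For (iii), the continuity of $\Psi$, the density of $X_\infty$ and a smooth partition of unity on $\Theta$ give an approximation to $\Psi$ with regular components and uniform error at most $\sigma$. Apply the preceding construction to this approximation. ∎

**Initial residual.** Let $\widetilde U$ approximate $U^*(\theta_0)$ to accuracy $\rho'$. With the other weights at their initial values, choose $a_0$ to minimize $\|U(\theta_0,W_0)-\widetilde U\|$ subject to $\|a_0\|\le B/2$. This problem is convex, and $a[f_*]$ is feasible. Hence $\|U_0-U^*(\theta_0)\|\le2\rho'+\eta$. It follows that $e_0\le\rho$ for a sufficiently small constant $\rho'$ and large $n$.

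## Appendix C. Details of the Examples

### C.1 Proof of Corollary 1

Since $H^2(\Omega)\subset C(\overline\Omega)$, assumption (A1) holds, including for point measurements. Let $\bar u\ge0$ solve $-\nabla\cdot(A\nabla\bar u)=\sup_x|f(x,0,\theta)|$ with zero boundary values. Then $\pm\bar u$ are super- and subsolutions, so there is a uniformly bounded solution $u^*$.

For $u$ in a bounded subset of $X$,
$$\mathcal F[u,\theta]=-\nabla\cdot(A\nabla(u-u^*))+c(x)(u-u^*),\qquad 0\le c(x)\le C.$$
The energy estimate and $H^2$ regularity give the stability in (A2). The same estimates and the Lax–Milgram theorem give the uniform invertibility of $L_\theta$. By elliptic regularity and the implicit function theorem in Hölder spaces, $u^*$ is smooth in $(x,\theta)$ up to the boundary. A smooth function that vanishes on $\partial\Omega$ is $\chi$ times a smooth function, so $u^*$ is regular.

Define the adjoint state $p$ by $\langle p,L_\theta v\rangle_Y=\mathcal J'[u^*]v$ for all $v\in X$. Differentiating this identity in $\theta_i$ shows that, for $V=(v_0,\dots,v_m)$,
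$$\langle\partial_{\theta_i}p,(\mathbf LV)_0\rangle+\langle p,(\mathbf LV)_i\rangle=\mathcal J''[u^*](\partial_{\theta_i}u^*,v_0)+\mathcal J'[u^*]v_i=\Gamma_i'(U^*)V.$$
Thus the $i$-th column of $\Psi$ satisfies
$$\mathbf L\Psi_i=\big(\partial_{\theta_i}p,\ (w_{\rm rgrad}^{-1}\delta_{ij}\,p)_{j=1}^m\big).$$
For the two smooth objectives, $p$ solves a Dirichlet problem with smooth data. Since $\mathbf L$ is triangular, so does each component of $\Psi_i$. These components are therefore regular.

For a unit weight direction $W'$, the quantity $\langle G,W'\rangle$ is an integral over $\Omega$. By Step 3 of Theorem 5 with $\ell=2$, its integrand is Lipschitz in $x$, uniformly in $W'$, $\theta$ and $W\in\mathcal B$. Hence $\|\xi_k\|\le Ch$.

Take $K=k_0+\lceil T/\alpha_\theta\rceil$. For small $\tau$, we have $K\ge2k_0$ and $s^2\asymp\tau/T$. The conditions on $n$ and $h$ give the bounds on $\eta$ and $\xi_k$ required by Theorem 3. The three estimates now follow from Theorems 3–5.

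Finally, $X_\infty$ is dense in $X$, because it contains the solutions of the Dirichlet Poisson problem with smooth right sides. For the other objectives, Theorem 5(iii) therefore bounds the two errors by
$$C\tau^{1/3}(\sigma+C_\sigma\tau^{1/3})\qquad\text{and}\qquad C\tau^{1/2}(\sigma+C_\sigma\tau^{1/2}),$$
with $C$ independent of $\sigma$. Since $\sigma$ and $\zeta$ are arbitrary, the last assertion follows. ∎

### C.2 Proof of Proposition 1

Take $X=H_0^1(0,1)$ with norm $\|u'\|_{L^2}$, and $Y=H^{-1}(0,1)$, so that $-d^2/dx^2$ is an isometry. Let $\phi_1,\phi_2$ be orthonormal in $X$, and write $c_i(u)=\langle u,\phi_i\rangle_X$. Set $\Theta=[-1,3]$, $w_{\rm rgrad}=1$ and
$$\mathcal F[u,\theta]=-(u-\theta\phi_2)'',\qquad \mathcal J[u]=\tfrac12\big(1-c_2(u)+c_1(u)c_2(u)\big)^2.$$
Then $\Phi(\theta)=\frac12(1-\theta)^2$. Use the model
$$u=(a+b\theta^2/2)\,\phi_1+(\theta+a'+b'\theta)\,\phi_2,$$
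starting from $\theta_0=0$ and $(a,b,a',b')=(0,1,0,0)$, with $\xi_k=0$ and $\alpha\le\alpha_0\le1$. Assumptions (A1)–(A4) hold with $W^*=0$, $B=1$ and $\eta=0$. Also $e_0=0$ and $\Phi(0)<\min_{\partial\Theta}\Phi$.

Here $\Psi=\Gamma'(U^*)^\top$. Its $\phi_1$ component is $(1-2\theta,\ \theta(1-\theta))$, which is reproduced exactly by the weight direction
$$\Delta b=1-\theta,\qquad \Delta a=1-2\theta-(1-\theta)\theta^2/2.$$
Its $\phi_2$ component is a pair of polynomials $(P_0,P_1)$, reproduced by $\Delta b'=P_1$ and $\Delta a'=P_0-\theta P_1$. Thus $\kappa(s)\le Cs$.

Pre-training leaves the weights unchanged, so we count steps from its end. The weights $a'$ and $b'$ remain zero. With $r=a+b\theta^2/2$, we have
$$e^2=r^2+b^2\theta^2,\qquad g_{\rm a}=(1-\theta+\theta r)(-1+r+b\theta^2),$$
$$a_{k+1}=a_k-\alpha r_k,\qquad b_{k+1}=b_k-\alpha\theta_k^2(b_k+r_k/2).$$
Put $\sigma=\tau^{1/3}$ and $k_1=\lfloor1/(4\alpha\sigma^2)\rfloor$. We claim that, for small $\sigma$ and $k\le k_1$,
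$$\tfrac12\le b_k\le1,\qquad |r_k|\le\sigma^3,\qquad \tfrac12\alpha\sigma^3k\le\theta_k\le2\alpha\sigma^3k\le\sigma/2.$$

Suppose that these bounds hold up to some $k<k_1$. Then $-g_{{\rm a},k}\in[\frac12,2]$, which gives the bound on $\theta_{k+1}$. Next, $0\le b_j-b_{j+1}\le\alpha\sigma^2/2$ for $j\le k$, so $b_{k+1}\in[\frac78,1]$. Finally,
$$r_{k+1}=(1-\alpha)r_k+\tfrac12(b_{k+1}-b_k)\theta_k^2+\tfrac12b_{k+1}(\theta_{k+1}^2-\theta_k^2)=(1-\alpha)r_k+O(\alpha\sigma^4),$$
so $|r_{k+1}|\le\sigma^3$. This proves the claim.

It follows that $E_k=(1-\theta_k)b_k\theta_k^2+O(\sigma^3)$. Hence $E_k\ge-C\sigma^3$ for all $k\le k_1$, while
$$e_k\ge c\sigma,\qquad E_k\ge c\sigma^2\qquad\text{for }k_1/2\le k\le k_1.$$
The difference $D_k=\vartheta_k-\theta_k$ satisfies $D_0=0$ and $D_{k+1}=(1-\alpha_\theta)D_k+\alpha_\theta E_k$. Since $\alpha_\theta k_1\asymp\sigma$, we have $(1-\alpha_\theta)^{k_1}\ge\frac12$, and therefore
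$$D_{k_1}\ge\alpha_\theta k_1(c\sigma^2-C\sigma^3)\ge c'\sigma^3.$$
All three lower bounds hold at $k=k_1$.

For the last assertion, replace the objective by $\frac12(1-c_2(u)+c_1(u))^2$. Then $\Phi$ is unchanged and $g_{\rm a}=(1-\theta+r)(-1+b\theta)$. The same induction applies, and at $k=k_1$,
$$E_k=(1-\theta_k)b_k\theta_k+O(\sigma^3)\ge c\sigma.$$
By Theorem 3(ii), $\kappa(s)$ does not tend to zero as $s\to0$ for this objective. ∎
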